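# How Much Memorization Does Fairness Require?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A biased classifier can satisfy a group fairness metric by predicting perfectly on a memorized part of the population. Pepin, Igel and Selvan studied such memorized sets for two groups and bounded their probability mass. We determine the least mass exactly for statistical parity, equal opportunity and equalized odds, with any number $K$ of classes and $G$ of groups. We also decide when statistical parity can be reached at all. Our results cover their model, in which the behaviour on the unmemorized part is prescribed, and also a fixed base classifier. For the latter we find how far the required mass can exceed the statistical parity bias. The worst ratio is linear in $K$ for two groups, exponential in $K$ for three, and $((1+o(1))G)^{K/2}$ when $1\ll G\ll K$.

## 1 Introduction

Group fairness metrics compare averages. A model provider can therefore close a gap between groups by giving perfect predictions to a selected subpopulation while doing nothing for anyone else. Pepin, Igel and Selvan [15] call this *memorization* and ask how large the subpopulation must be. For two groups, they describe the unbiased solutions by linear systems and derive separate necessary and sufficient conditions on the memorized mass.

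Their analysis leaves three questions open. The conditions do not meet, and the lower bound for statistical parity is never positive. The linear systems allow more of a label to be memorized than the population contains, so a solution need not describe an actual set. Finally, as they point out, the statistics of a given classifier on the unmemorized part change with the memorized set, whereas the systems treat them as constants.

We address all three questions, for any number of groups:

1. In the model of [15], we characterize the realizable solutions for statistical parity, give an existence criterion and determine the least mass (Theorem 7). We also find the exact threshold of their linear system in closed form (Corollary 8).
2. We determine the least mass for equal opportunity and equalized odds at every tolerance (Theorem 9 and Corollary 10). This also corrects two statements of [15].
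3. We solve the three problems for a fixed base classifier, with no assumption on the unmemorized part (Theorem 11).
4. We bound the worst ratio of memorized mass to statistical parity bias from both sides. The result is exact for two groups and has an asymptotically optimal base of the exponential when $1\ll G\ll K$ (Theorem 12 and Corollary 13).

Two examples show what the results say.

**Example 1 (Auditing a Supplier).** There are two groups of equal size, each with three equally likely labels. Outside the memorized set, a supplier's model predicts the labels at rates $(0.02,0.01,0.97)$ in one group and $(0.01,0.02,0.97)$ in the other. The bounds of [15] place the mass needed to conceal this bias between $0$ and $1/4$. By Corollary 8 it is exactly $1/101$.

**Example 2 (Patching a Deployed Model).** A team pursues statistical parity by correcting errors of a model with $101$ classes. With two equal groups, it never has to correct a mass of more than $50$ times the bias, provided parity is attainable. With three groups, there is a model with error rate about $10\%$ and bias below $2\cdot10^{-11}$ that reaches parity only when every error has been corrected.

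**Related work.** The closest work is [15], whose model and decomposition of the prediction rates we use. The metrics are standard [6, 10]. Chang and Shokri [3] observed empirically that fairness constraints increase memorization.

Memorization can be read as deferral [14] to a perfect expert. Charusaie and Samadi [4] treat constrained deferral as a linear program, optimizing the classifier and the deferral rule jointly. Our formula (6) is a dual description of the same kind. Yin et al. [17] find feasible abstention rates for binary labels when predictions may also be flipped. Godinot et al. [9] bound the number of arbitrary flips needed to pass a binary, two-group audit, and the last claim of Theorem 12(a) is the multi-class form of their bound. Describing parity through a common target distribution is familiar from post-processing [16]. Our problem differs in that a prediction may only be changed to the true label, and this restriction causes the exponential behaviour.

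Lemma 6 is an instance of the theory of Cottle and Veinott [5], and the duality in (2) is that of optimal partitioning [13]. Our upper bound in Theorem 12 combines Hoffman's argument [12] with uncrossing [7]. The lower bounds use the ill-conditioned matrices of Alon and Vũ [1], which build on Håstad [11], as well as their idea of gluing such matrices together. Exponential ratios are known in other combinatorial linear programs [2]. We know of no earlier determination of the thresholds below or of their worst-case growth.

## 2 Setting and Notation

An instance has a group $A\in[G]$, a label $Y\in[K]$ and a prediction $\hat Y\in[K]$, where $G,K\ge2$. The variable $D\in\{0,1\}$ indicates memorization, and $\hat Y=Y$ whenever $D=1$. The choice of $D$ may depend on the label and may be randomized. In a population without atoms, randomization is unnecessary. We write
$$p_D=\mathbb P(D=1),\quad p^a=\mathbb P(A=a),\quad p^a_y=\mathbb P(A=a,Y=y)>0,\quad \pi^a_y=p^a_y/p^a .$$
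The composition of the memorized set is recorded by
$$\mu^a_y=\mathbb P(D=1,Y=y\mid A=a).$$
The groups $+$ and $-$ of [15] are our groups $1$ and $2$, and their parameters are $q^a_y=p^a\mu^a_y/p_D$. For vectors we write $x(S)=\sum_{y\in S}x_y$ and $p\cdot s=\sum_ap^as_a$. Positive and negative parts are $x_+$ and $x_-$, and unit vectors are $\mathbf e_j$.

**Definition 3 (Fairness Metrics).** *Statistical parity* holds if the law of $\hat Y$ given $A=a$ does not depend on $a$. *Equalized odds* holds with tolerance $\varepsilon\ge0$ if
$$\bigl|\mathbb P(\hat Y=j\mid A=a,Y=y)-\mathbb P(\hat Y=j\mid A=b,Y=y)\bigr|\le\varepsilon$$
for all $a,b,y,j$. *Equal opportunity* requires this only for $j=y$.

**Definition 4 (Prescribed Rates).** In the model of [15], we are given the law of $(A,Y)$ and one of the families
$$\varphi^a_j=\mathbb P(\hat Y=j\mid D=0,A=a),\qquad C^a_{y,j}=\mathbb P(\hat Y=j\mid D=0,A=a,Y=y).$$
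The first is used for statistical parity and the second for the other two metrics. A prescription on a null event imposes no condition. The least values of $p_D$ that achieve fairness are denoted by $m_{\rm sp}$, $m_{\rm opp}(\varepsilon)$ and $m_{\rm odds}(\varepsilon)$. They are $\infty$ if there is no solution.

**Definition 5 (Fixed Base Classifier).** Here we are given the law of $(A,Y,H)$, where $H$ is the prediction of a base classifier, and $\hat Y=H$ whenever $D=0$. The variable $D$ may depend on all of $(A,Y,H)$. The least masses are denoted by $m^H_{\rm sp}$, $m^H_{\rm opp}(\varepsilon)$ and $m^H_{\rm odds}(\varepsilon)$. We put
$$\psi^a_j=\mathbb P(H=j\mid A=a),\qquad B^a_{y,j}=\mathbb P(H=j\mid A=a,Y=y),$$
and measure the statistical parity bias of $H$ by $\delta=\max_{a,b}\frac12\|\psi^a-\psi^b\|_1$.

## 3 Results

We treat prescribed rates first and a fixed base classifier afterwards. The proofs are in Appendix A.

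With prescribed rates, all three metrics lead to polytopes of the same form. For nonnegative vectors $v^1,\dots,v^G$ and $w^1,\dots,w^G$ of a common length, let
$$L(v,w)=\{s\in[0,1]^G:\ s_av^a_j\le s_bv^b_j+w^b_j\ \text{ for all }a,b,j\}.$$

**Lemma 6.** *The polytope $L(v,w)$ has a coordinatewise greatest element $\sigma(v,w)$. For $G=2$,*
$$\sigma_1=\min\left\{1,\ \min_j\frac{v^2_j+w^2_j}{v^1_j},\ \min_{j,k}\frac{v^2_kw^2_j+v^2_jw^1_k}{v^1_jv^2_k-v^2_jv^1_k}\right\},$$
*where fractions with nonpositive denominators are omitted. Exchanging the groups gives $\sigma_2$.*

In the next theorem, $s_a$ is the unmemorized fraction of group $a$. Define
$$N(s)=\sum_y\max_a s_a\varphi^a_y,\qquad U(s)=\sum_y\min_a\,(s_a\varphi^a_y+\pi^a_y).$$
Existence is decided by evaluating $U$ at a single point. Once that test is passed, $U$ plays no part in the threshold.

**Theorem 7.** *Let $L=L(\varphi,\pi)$ and $\sigma=\sigma(\varphi,\pi)$.*

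*(a) The memorized compositions that give statistical parity are exactly $\mu^a=\nu-s_a\varphi^a$, where $s\in[0,1]^G$ and $\nu$ is a probability vector with*
$$\max_a s_a\varphi^a_y\le\nu_y\le\min_a\,(s_a\varphi^a_y+\pi^a_y)\quad\text{for all }y.\tag{1}$$
*For a given $s$, such a $\nu$ exists if and only if $s\in L$ and $N(s)\le1\le U(s)$.*

*(b) Statistical parity is attainable if and only if $U(\sigma)\ge1$.*

*(c) In that case $m_{\rm sp}=1-\max\{p\cdot s:\ s\in L,\ N(s)\le1\}$.*

The statistical parity system of [15], with its coefficients as defined in their proof, imposes $\mu\ge0$ but omits $\mu^a_y\le\pi^a_y$. We call this the *relaxed system* and use the same name for any $G$.

**Corollary 8.** *The relaxed system has a solution of mass $p_D\in[0,1]$ if and only if $p_D\ge\tau$, where*
$$\frac1{1-\tau}=\max_T\min_a\frac1{p^a}\sum_yT_{a,y}\,\varphi^a_y\tag{2}$$
*and $T$ ranges over nonnegative matrices with $\sum_aT_{a,y}=1$ for every $y$. For two groups,*
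$$\tau=1-\max_{k:\ \varphi^1_k+\varphi^2_k>0}\ \frac{p^1\varphi^2_k+p^2\varphi^1_k}{\sum_y\max\{\varphi^2_k\varphi^1_y,\ \varphi^1_k\varphi^2_y\}}.\tag{3}$$
*Moreover $m_{\rm sp}\ge\tau$, with equality whenever $\tau\le\min_{a,y}p^a_y$.*

A matrix $T$ is a randomized rule for guessing the group from an unmemorized prediction. Thus the threshold is governed by how well the group can be guessed. The sufficient bound $p^2\max_y(1-\varphi^1_y/\varphi^2_y)$ of [15] is what (3) gives for a single index $k$, the one minimizing $\varphi^1_k/\varphi^2_k$.

That bound can be too large by any factor. Take equal groups, uniform labels, $\varphi^1=(2t,t,1-3t)$ and $\varphi^2=(t,2t,1-3t)$ with $0<t\le1/5$. The bound is $1/4$, while $m_{\rm sp}=t/(1+t)$.

The omitted constraints also matter. Take equal groups with $\varphi^1=\pi^1=(0.9,0.1)$ and $\varphi^2=\pi^2=(0.1,0.9)$. The relaxed system is solvable for $p_D\ge4/9$. However, $\sigma=(1/8,1/8)$ and $U(\sigma)=0.225$, so no memorized set gives parity.

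For the other two metrics the classes decouple. Let $e^a_y=1-C^a_{y,y}$. For equal opportunity, let $v^a_y$ be the scalar $e^a_y$. For equalized odds, let it be the vector $(|C^a_{y,j}-\mathbf 1\{j=y\}|)_{j\in[K]}$. We write $v_y=(v^a_y)_{a\in[G]}$ and use $\varepsilon$ also for a family of constant vectors.

**Theorem 9.** *For either metric, a composition $\mu$ is realizable and achieves tolerance $\varepsilon$ if and only if $(1-\mu^a_y/\pi^a_y)_{a\in[G]}\in L(v_y,\varepsilon)$ for every $y$. The attainable masses form the interval*
$$\Bigl[\,1-\sum_{a,y}p^a_y\,\sigma_a(v_y,\varepsilon),\ \ 1\,\Bigr].$$

Call a class $y$ *rigid* if the $G$ vectors $(C^a_{y,j})_{j\ne y}$ are all nonzero and are not all proportional to one another.

**Corollary 10.** *With $e^*_y=\min_ae^a_y$ and the convention $0/0=0$,*
$$m_{\rm opp}(\varepsilon)=\sum_{a,y}p^a_y\frac{(e^a_y-e^*_y-\varepsilon)_+}{e^a_y},$$
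$$m_{\rm odds}(0)=\sum_{y\text{ rigid}}\sum_ap^a_y+\sum_{y\text{ not rigid}}\sum_ap^a_y\frac{e^a_y-e^*_y}{e^a_y}.$$

This corrects two statements in [15]. Their first sufficient condition for equal opportunity lets biases of opposite sign cancel across classes. For $p^a_y=1/4$, $e^1=(0.1,0.2)$ and $e^2=(0.2,0.1)$ it accepts every $p_D$, whereas $m_{\rm opp}(0)=1/4$. Their theorem on equalized odds compares the numbers $1-C^a_{y,j}$ and asserts a unique mass. The proportionality condition concerns the entries $C^a_{y,j}$ themselves, and all masses between $m_{\rm odds}(0)$ and $1$ occur.

We now fix the base classifier, so that the memorized set can target particular kinds of error. Put $\beta^a_y=1-B^a_{y,y}$ and
$$E^a_y=\sum_{j\ne y}\min\{B^a_{y,j},\ \min_bB^b_{y,j}+\varepsilon\},\qquad \rho_a(S)=\mathbb P(H\in S\text{ or }Y\in S\mid A=a).$$

**Theorem 11.** *(a) For every $\varepsilon\ge0$,*
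$$m^H_{\rm opp}(\varepsilon)=\sum_{a,y}p^a_y\bigl(\beta^a_y-\min_b\beta^b_y-\varepsilon\bigr)_+,$$
$$m^H_{\rm odds}(\varepsilon)=\sum_{a,y}p^a_y\bigl(\beta^a_y-\min\{E^a_y,\ \min_bE^b_y+\varepsilon\}\bigr).$$

*(b) Statistical parity with common prediction distribution $\nu$ is attainable if and only if*
$$\nu([K])=1\quad\text{and}\quad\nu(S)\le\rho_a(S)\ \text{ for all }a\in[G],\ S\subseteq[K].\tag{4}$$
*For two groups, such a $\nu$ exists if and only if*
$$\mathbb P(H\in S\text{ and }Y\in S\mid A=1)\le\rho_2(S)\quad\text{for all }S\subseteq[K].\tag{5}$$

*(c) With the supremum taken over $u^1,\dots,u^G\in\mathbb R^K$ satisfying $\sum_au^a=0$,*
$$m^H_{\rm sp}=\sup_u\sum_a\mathbb E\bigl[\min\{u^a_H,\ u^a_Y+p^a\}\mid A=a\bigr].\tag{6}$$

By part (a), removing the equal opportunity bias costs at most the largest initial gap. For equalized odds the cost is at most $K-1$ times the largest initial gap. Neither bound depends on $G$.

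Statistical parity behaves very differently. Fix $K$, $G$ and the group proportions. Let $\kappa$ be the supremum of $m^H_{\rm sp}/\delta$ over all laws of $(A,Y,H)$ with these proportions for which $\delta>0$ and parity is attainable.

**Theorem 12.** *The following hold for every choice of group proportions.*

*(a) If $G=2$, then $\kappa=(K-1)\max\{p^1,p^2\}$. Moreover, $m^H_{\rm sp}\ge\min\{p^1,p^2\}\,\delta$ in every instance.*

*(b) With $g=\min\{G,K\}$ and an absolute constant $c>0$,*
$$(cg)^{K/2}\le\kappa\le K^3g^{K/2}.$$
*If $G\ge3$, then also $\kappa\ge2^{\lfloor(K-2)/3\rfloor-1}$.*

*(c) If $G\to\infty$ and $G/K\to0$, then $\kappa=((1+o(1))\,G)^{K/2}$, uniformly in the proportions.*

The lower bounds do not rely on small groups or on different label distributions across groups. They also allow the required mass to be close to $1$.

**Corollary 13.** *Let $G\ge3$, $d=\lfloor(K-2)/3\rfloor$ and $\eta\in(0,1)$. For any group proportions, there is an instance with $Y$ independent of $A$ such that:*

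- *the bias satisfies $\delta\le2^{-d}\eta$;*
- *the error rate of $H$ in each group lies in $[(1-2^{1-d})\eta,\ \eta]$;*
- *statistical parity holds if and only if almost every error of $H$ is memorized.*

## 4 Conclusion

We have determined how much of a population must be memorized to remove each of three group fairness gaps, both for prescribed rates and for a fixed base classifier. For a fixed classifier, equal opportunity and equalized odds can always be reached at a cost within a factor $K$ of the bias. The same holds for two-group statistical parity whenever it is attainable. With a third group, the factor can be exponential in the number of classes.

The exponential bounds describe worst cases, and we make no claim about typical confusion matrices. The exact base of the exponential remains open for fixed $G\ge3$. For three groups, our bounds place it between $2^{1/3}$ and $3^{1/2}$.

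## References

[1] N. Alon and V. H. Vũ. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *J. Combin. Theory Ser. A* 79, 1997.

[2] S. Borgwardt, N. Crawford, S. Kafer, J. Lee and A. Morrison. On circuit imbalance and 0/1 circuits for coloring and forest problems. arXiv:2512.05223, 2025.

[3] H. Chang and R. Shokri. On the privacy risks of algorithmic fairness. *IEEE EuroS&P*, 2021.

[4] M.-A. Charusaie and S. Samadi. A unifying post-processing framework for multi-objective learn-to-defer problems. arXiv:2407.12710, 2024.

[5] R. W. Cottle and A. F. Veinott, Jr. Polyhedral sets having a least element. *Math. Programming* 3, 1972.

[6] C. Dwork, M. Hardt, T. Pitassi, O. Reingold and R. Zemel. Fairness through awareness. *ITCS*, 2012.

[7] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.

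[8] D. Gale. A theorem on flows in networks. *Pacific J. Math.* 7, 1957.

[9] A. Godinot, S. Azogagh, J. Ferry and S. Gambs. Manipulation-proof oblivious audits against deceptive model providers. arXiv:2608.04365, 2026.

[10] M. Hardt, E. Price and N. Srebro. Equality of opportunity in supervised learning. *NeurIPS*, 2016.

[11] J. Håstad. On the size of weights for threshold gates. *SIAM J. Discrete Math.* 7, 1994.

[12] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49, 1952.

[13] J. Legut and M. Wilczyński. Optimal partitioning of a measurable space. *Proc. Amer. Math. Soc.* 104, 1988.

[14] D. Madras, T. Pitassi and R. Zemel. Predict responsibly: Improving fairness and accuracy by learning to defer. *NeurIPS*, 2018.

[15] B. Pepin, C. Igel and R. Selvan. When can memorization improve fairness? arXiv:2412.09254, 2024.

[16] R. Xian, L. Yin and H. Zhao. Fair and optimal classification via post-processing. *ICML*, 2023.

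[17] T. Yin, J.-F. Ton, R. Guo, Y. Yao, M. Liu and Y. Liu. Fair classifiers that abstain without harm. arXiv:2310.06205, 2023.

## A Proofs

**Proof of Lemma 6.** The set $L(v,w)$ is compact, contains $0$ and is closed under coordinatewise maxima. A maximizer of $\sum_as_a$ is therefore its greatest element.

Let $G=2$ and fix $s_1\in[0,1]$. The upper bounds on $s_2$ combine to
$$s_2\le\min\Bigl\{1,\ \min_{k:\,v^2_k>0}\frac{s_1v^1_k+w^1_k}{v^2_k}\Bigr\},$$
and the right side is nonnegative. Hence $s_1$ extends to a point of $L(v,w)$ exactly when this value of $s_2$ satisfies $s_1v^1_j\le s_2v^2_j+w^2_j$ for all $j$. This says that $s_1v^1_j\le v^2_j+w^2_j$ and
$$s_1(v^1_jv^2_k-v^2_jv^1_k)\le v^2_kw^2_j+v^2_jw^1_k$$
for all $j,k$. Inequalities in which $s_1$ has a nonpositive coefficient hold automatically. ∎

**Proof of Theorem 7.** Every composition satisfies $0\le\mu^a\le\pi^a$. Conversely, any such $\mu$ is realized by memorizing with probability $\mu^a_y/\pi^a_y$ given $(A,Y)=(a,y)$, and otherwise drawing the prediction from $\varphi^a$. With $s_a=1-\sum_y\mu^a_y$, conditioning on $D$ gives
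$$\mathbb P(\hat Y=y\mid A=a)=\mu^a_y+s_a\varphi^a_y,\qquad p_D=1-p\cdot s.\tag{7}$$
Parity therefore means that $\mu^a=\nu-s_a\varphi^a$ for a common probability vector $\nu$. This equation already implies $s_a=1-\sum_y\mu^a_y$, and the conditions $0\le\mu^a\le\pi^a$ become (1).

The intervals in (1) are nonempty exactly when $s\in L$. Their product then contains a vector of sum $1$ exactly when $N(s)\le1\le U(s)$. This proves (a).

Any solution has $s\le\sigma$. Since $U$ is nondecreasing, $U(\sigma)\ge1$ is necessary.

Suppose now that $U(\sigma)\ge1$, and let $s^*$ maximize $p\cdot s$ over $\{s\in L:N(s)\le1\}$. For (b) and (c) it suffices to show $U(s^*)\ge1$. If $N(s^*)=1$, this follows because $U\ge N$ on $L$. If $N(s^*)<1$, then $s^*=\sigma$, since otherwise a small step towards $\sigma$ would remain feasible and increase $p\cdot s$. ∎

**Proof of Corollary 8.** Define $\tau$ by $1-\tau=\max\{p\cdot s:s\ge0,\ N(s)\le1\}$. By (7), the relaxed system asks for $s\in\mathbb R^G$ with $p\cdot s=1-p_D$ and a vector $\nu$ of sum $1$ with $\nu\ge s_a\varphi^a$ for all $a$.

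In any solution some $s_a$ is nonnegative, so $\nu\ge0$. Hence $N(s_+)\le1$ and $1-p_D\le p\cdot s_+\le1-\tau$. Conversely, if $\tau\le p_D\le1$, scale a maximizer down until $p\cdot s=1-p_D$. Then choose a probability vector $\nu\ge\max_as_a\varphi^a$.

By homogeneity, $1/(1-\tau)$ is the minimum of $N$ on the simplex $\{s\ge0:p\cdot s=1\}$, whose vertices are $\mathbf e_a/p^a$. Since $N(s)=\max_T\sum_{a,y}T_{a,y}s_a\varphi^a_y$, the minimax theorem gives (2).

For $G=2$ the simplex is a segment. On it, $N$ is piecewise linear, with breakpoints only on the rays through the nonzero points $(\varphi^2_k,\varphi^1_k)$. Thus $p\cdot s/N(s)$ is maximized on one of these rays or on an axis. For $t=\min_{k:\varphi^2_k>0}\varphi^1_k/\varphi^2_k$ we have $N(1,t)=N(1,0)=1$, so the first axis is no better than one of the rays. The second axis is symmetric. This proves (3).

Every realizable solution solves the relaxed system, so $m_{\rm sp}\ge\tau$. A relaxed solution of mass $\tau$ has $p^a\mu^a_y\le\tau$. It is therefore realizable if $\tau\le\min_{a,y}p^a_y$. ∎

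**Proof of Theorem 9 and Corollary 10.** The numbers $s_{a,y}=1-\mu^a_y/\pi^a_y$ can be chosen freely in $[0,1]$, and
$$\mathbb P(\hat Y=j\mid A=a,Y=y)=\mathbf 1\{j=y\}+s_{a,y}\bigl(C^a_{y,j}-\mathbf 1\{j=y\}\bigr).$$
The bracket is nonpositive for $j=y$ and nonnegative otherwise. The absolute gaps are therefore the coordinates of $|s_{a,y}v^a_y-s_{b,y}v^b_y|$, which gives the characterization. Each $L(v_y,\varepsilon)$ is convex, with least element $0$ and greatest element $\sigma(v_y,\varepsilon)$. Since $p_D=1-\sum_{a,y}p^a_ys_{a,y}$, the theorem follows.

For equal opportunity, any solution has $s_{a,y}e^a_y\le\min\{e^a_y,e^*_y+\varepsilon\}$. These upper bounds lie within $\varepsilon$ of one another, so they can be attained simultaneously, with $s_{a,y}=1$ when $e^a_y=0$. This gives $m_{\rm opp}(\varepsilon)$.

Exact equalized odds requires the vectors $s_{a,y}v^a_y$ to coincide. For a rigid class this forces $s_{a,y}=0$ for all $a$. If some $v^b_y$ vanishes, the condition is $s_{a,y}e^a_y=0$ for all $a$. If the vectors are all nonzero and proportional, it suffices to match their $y$-th coordinates. In the last two cases the condition is that of exact equal opportunity. ∎

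**Proof of Theorem 11.** Memorizing a correct prediction changes nothing, so we memorize only errors.

(a) Fix $y$. The off-diagonal confusion entries after memorization can be any numbers $z^a_j\in[0,B^a_{y,j}]$. With $t_a=\sum_{j\ne y}z^a_j$, the cost is $\sum_ap^a_y(\beta^a_y-t_a)$. Equal opportunity asks that the $t_a$ lie within $\varepsilon$ of one another. The greatest such choice is $t_a=\min\{\beta^a_y,\min_b\beta^b_y+\varepsilon\}$.

Equalized odds asks in addition that $|z^a_j-z^b_j|\le\varepsilon$. Put $B^*_j=\min_bB^b_{y,j}$. Then $z^a_j\le\min\{B^a_{y,j},B^*_j+\varepsilon\}$, so $t_a\le E^a_y$, and consequently
$$t_a\le\min\{E^a_y,\ \min_bE^b_y+\varepsilon\}.$$
The right side lies between $\sum_{j\ne y}B^*_j$ and $E^a_y$. It is thus attained by some choice of $z^a_j\in[B^*_j,\min\{B^a_{y,j},B^*_j+\varepsilon\}]$, and such a choice meets all the constraints.

(b) The memorized errors of group $a$ form a flow on the vertex set $[K]$, in which the arc $h\to y$ has capacity $\mathbb P(H=h,Y=y\mid A=a)$. The new prediction distribution is $\psi^a$ minus the vector of net outflows.

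Gale's theorem [8] states that a vector $z$ of sum zero is the net outflow of a feasible flow if and only if, for every $S$, the sum $z(S)$ is at most the capacity leaving $S$. Hence group $a$ can reach a vector $\nu$ of sum $1$ exactly when
$$\nu(S)\ge\mathbb P(H\in S,\ Y\in S\mid A=a)\quad\text{for all }S.$$
Taking complements gives (4).

For two groups, reverse the arcs of group $2$ and superimpose the two networks. Parity then corresponds to a flow with net outflow $\psi^1-\psi^2$, and a unit of flow on an arc of group $a$ costs $p^a$. Gale's condition reads
$$\psi^1(S)-\psi^2(S)\le\mathbb P(H\in S,Y\notin S\mid A=1)+\mathbb P(H\notin S,Y\in S\mid A=2),$$
which rearranges to (5).

(c) Minimizing $p_D$ is a finite linear program in the numbers $\mathbb P(D=1\mid A,Y,H)\in[0,1]$ and a free vector $\nu$. Attach a multiplier $u^a$ to the constraint that group $a$ has prediction distribution $\nu$. Minimizing over $\nu$ forces $\sum_au^a=0$ and leaves the Lagrangian
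$$\sum_a\mathbb E\bigl[D(u^a_Y+p^a)+(1-D)u^a_H\mid A=a\bigr].$$
Pointwise minimization and linear programming duality give (6). The dual is feasible, so the identity also holds with value $\infty$ when the primal is infeasible. ∎

**Proof of Theorem 12(a).** We use the following standard fact.

(F) Deleting cycles from a flow on $K$ vertices with net outflow $z$ leaves a sum of simple paths of total value $\frac12\|z\|_1$. The remaining flow, summed over all arcs, is at most $\frac{K-1}2\|z\|_1$.

In the two-group network, (F) gives $m^H_{\rm sp}\le(K-1)\max\{p^1,p^2\}\delta$ whenever parity is attainable. At least $\delta$ units of flow must leave $\{y:\psi^1_y>\psi^2_y\}$, which gives $m^H_{\rm sp}\ge\min\{p^1,p^2\}\delta$.

For sharpness, assume $p^1\ge p^2$. Let the labels be uniform in both groups and let $H$ be perfect on group $2$. In group $1$, let the only errors be $(H,Y)=(i,i+1)$ for $i<K$, each with conditional probability $t\in(0,1/K]$. Then $\psi^1-\psi^2=t(\mathbf e_1-\mathbf e_K)$, so $\delta=t$. The network is a single path that must be saturated, at cost $(K-1)p^1\delta$. ∎

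**Proof of the upper bound in Theorem 12(b).** Let $\nu$ be the point of the nonempty polytope (4) closest to $\psi^1$ in the Euclidean norm, and put $x=\psi^1-\nu$. Call $S$ *$a$-tight* if $\nu(S)=\rho_a(S)$. The optimality conditions give $x=\lambda\mathbf 1+\sum_az^a$, where $\lambda\in\mathbb R$ and $z^a$ is a nonnegative combination of indicators of $a$-tight sets.

The function $\rho_a$ is submodular, so the $a$-tight sets are closed under union and intersection. For $t>0$, the level set $\{y:z^a_y\ge t\}$ is a union of intersections of $a$-tight sets and is therefore $a$-tight. Decomposing $z^a$ into its level sets, we may assume that the sets used for each $a$ form a chain. Carathéodory's theorem for cones, applied modulo $\mathbf 1$, now gives
$$x=\lambda_0\mathbf 1+\sum_{i=1}^n\lambda_i\mathbf 1_{S_i},\qquad\lambda_1,\dots,\lambda_n\ge0.$$
Here the $S_i$ belong to these $G$ chains, and $\mathbf 1,\mathbf 1_{S_1},\dots,\mathbf 1_{S_n}$ are linearly independent. In particular $n\le K-1$.

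If $S_i$ is $a$-tight, then $x(S_i)=\psi^1(S_i)-\rho_a(S_i)\le\psi^1(S_i)-\psi^a(S_i)\le\delta$. Since $x$ has sum zero,
$$\|x\|_2^2=\sum_{i=1}^n\lambda_ix(S_i)\le\delta\sum_{i=1}^n\lambda_i.\tag{8}$$

Consider the matrix with rows $\mathbf 1,\mathbf 1_{S_1},\dots,\mathbf 1_{S_n}$, and count $\mathbf 1$ as a member of the first chain. In any square submatrix, taking differences of consecutive rows within each chain leaves a $0/1$ matrix with at most $g$ ones per column. By Hadamard's inequality, every minor has absolute value at most $g^{K/2}$. Choose an invertible submatrix of order $n+1$. Its determinant is a nonzero integer, so Cramer's rule gives $\lambda_i\le g^{K/2}\|x\|_1$.

Combining this with (8) and $\|x\|_1^2\le K\|x\|_2^2$ yields $\|x\|_1\le K(K-1)g^{K/2}\delta$. Therefore
$$\tfrac12\|\psi^a-\nu\|_1\le\delta+\tfrac12\|x\|_1\le K^2g^{K/2}\delta$$
for every $a$. By (F), each group reaches $\nu$ by memorizing a fraction of at most $K^3g^{K/2}\delta$. ∎

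For the lower bounds, call a $0/1$ matrix *$G$-partite* if its rows can be coloured with at most $G$ colours so that rows of the same colour have disjoint supports. Let $\chi_G(n)$ be the largest absolute value of an entry of $M^{-1}$, over all invertible $G$-partite matrices $M$ of order $n$. This quantity is at least $1$ and is nondecreasing in $G$ and $n$.

**Lemma 14.** *We have $\kappa\ge\chi_G(K-1)/2$.*

**Proof.** Let $M$ be extremal, with the largest entry of its inverse in the column $x=M^{-1}\mathbf e_i$. Identify colours with groups so that row $i$ belongs to a smallest group, say group $1$. Extend $x$ by $x_K=-\sum_{y<K}x_y$ and put $X=\frac12\|x\|_1$. Since $x$ has sum zero, $X\ge\chi_G(K-1)$.

Partition $[K]$ into the supports of the rows of colour $a$ and one remaining block, which contains $K$. Call this partition $\mathcal P_a$. Choose $j$ in the support of row $i$ and set
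$$x^1=x-\mathbf e_j+\mathbf e_K,\qquad x^a=x\quad(a\ge2).$$
Then $x^a$ sums to zero on every block of $\mathcal P_a$. There is therefore a nonnegative matrix $f^a$ with row sums $(x^a)_-$ and column sums $(x^a)_+$, supported on pairs that lie in a common block.

Fix $\eta\in(0,1)$ and put $\gamma=\eta/(X+1)$. The vector $\gamma(x_++\mathbf e_K)$ has sum $\eta$, so some positive probability vector $\pi$ dominates it. Define
$$\mathbb P(H=h,Y=y\mid A=a)=\begin{cases}\gamma f^a_{h,y}&\text{if }h\ne y,\\ \pi_y-\gamma(x^a_y)_+&\text{if }h=y.\end{cases}$$
Every group has label distribution $\pi$. Moreover $\psi^a=\pi-\gamma x^a$, so $\delta=\gamma$. Memorizing all errors gives parity.

Conversely, suppose parity holds with common distribution $\nu$. In group $a$, the variables $H$ and $Y$ lie in the same block of $\mathcal P_a$. Hence $\nu(S)=\pi(S)$ for every block $S$ of every partition. Thus $M$ annihilates the first $K-1$ coordinates of $\nu-\pi$, and so $\nu=\pi$.

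An error in group $a$ has a true label $y$ with $x^a_y>0$, and such a label is never predicted wrongly in that group. The equality $\nu_y=\pi_y$ therefore forces all errors with label $y$ to be memorized. Every group $a\ge2$ has error rate $\gamma X$, so $m^H_{\rm sp}\ge(1-p^1)\gamma X\ge\delta X/2$. ∎

**Proof of the lower bounds in Theorem 12(b) and of Corollary 13.** Consider the triangular system in $3d+1\le K-1$ variables given by $u_0=1$ and
$$u_{t-1}+v_t=0,\qquad u_{t-1}+w_t=0,\qquad v_t+w_t+u_t=0\qquad(1\le t\le d).$$
Give each of the three families one colour, and give $u_0=1$ the third colour. The matrix is $3$-partite and $u_d=2^d$. Hence $\chi_G(K-1)\ge2^d$ for $G\ge3$, and Lemma 14 gives $\kappa\ge2^{d-1}$. In the instance built in that lemma, $X\ge2^d$, $\delta=\eta/(X+1)$, and all error rates lie in $[\gamma(X-1),\gamma(X+1)]$. This proves Corollary 13.

Next we show that
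$$\chi_{G+2}(n_1+\dots+n_k)\ge\prod_{t=1}^k\chi_G(n_t).\tag{9}$$
Take extremal matrices $M_t$, with rows and columns permuted so that $(M_t^{-1})_{1,1}$ is the extremal entry. Form the block triangular system
$$M_1x^{(1)}=\mathbf e_1,\qquad M_tx^{(t)}+x^{(t-1)}_1\mathbf e_1=0\quad(2\le t\le k).$$
Recolour the first row of block $t$ with one of two new colours, according to the parity of $t$. The matrix is $(G+2)$-partite, and $|x^{(k)}_1|$ equals the product in (9).

Alon and Vũ [1] proved that there are invertible $0/1$ matrices of order $n$ whose inverse has an entry of absolute value at least $n^{n/2}2^{-(2+o(1))n}$. Hence $\chi_n(n)\ge(c_0n)^{n/2}$ for all $n\ge1$ and an absolute constant $c_0>0$.

For $G\ge3$, put $h=\min\{G-2,n\}$ and split $n$ into $k=\lceil n/h\rceil\le2n/h$ positive parts $n_t\le h$. By convexity of $t\log t$, we have $\prod_tn_t^{n_t}\ge(n/k)^n\ge(h/2)^n$. So (9) yields
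$$\chi_G(n)\ge(c_1\min\{G,n\})^{n/2}\tag{10}$$
with an absolute constant $c_1\in(0,1/2]$. For $G\le2$ this bound is trivial. Now take $n=K-1$ and apply Lemma 14. Since $\min\{G,K-1\}\ge g/2$ and $g\le2^K$, we obtain $\kappa\ge(cg)^{K/2}$ for a smaller absolute constant $c$. ∎

Part (c) needs two more lemmas. The first supplies partite matrices with large determinant, by a character construction in the style of Paley. The second turns a large determinant into a large entry of an inverse.

**Lemma 15.** *Fix an integer $r\ge2$ and let $\ell\equiv1\pmod r$ be a large prime. There is a $0/1$ matrix $M$ of order $n=r\ell$ that is partite with at most $(1+2/r)\ell+1$ colours, has at most $r$ rows of each colour, and satisfies*
$$|\det M|^{2/n}\ge(1-o(1))\,(c_1/r)^{1/r}\,\ell\qquad(\ell\to\infty).$$

**Proof.** Apply (10) in order $\ell+1$ and pass to the submatrix whose cofactor gives the extremal entry. This yields an $\lceil\ell/r\rceil$-partite matrix $W$ of order $\ell$ with $|\det W|\ge(c_1\ell/r)^{\ell/2}$.

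Let $\theta:\mathbb F_\ell\to\mathbb Z_r$ be a discrete logarithm reduced modulo $r$, with $\theta(0)=0$. Define a convolution matrix on $\mathbb F_\ell\times\mathbb Z_r$ by
$$\Gamma_{(b,j),(x,z)}=\mathbf 1\{z-j=\theta(x-b)\}.$$
Let $M$ consist of the rows of $\Gamma$ with $j\ne0$ and the rows of $W\otimes\mathbf 1_r^\top$. Rows of $\Gamma$ with the same $b$ have disjoint supports, so they can share a colour. Splitting the colour classes of $W$ into pieces of size at most $r$ adds at most $\ell/r$ colours. This gives the stated colouring.

Let $V$ be the space of functions that sum to zero on every fibre $\{x\}\times\mathbb Z_r$. It is spanned by the characters $\xi(x)\omega(z)$ with $\omega\ne1$. These are eigenvectors of $\Gamma$ with eigenvalues
$$1+\sum_{x\ne0}\xi(x)\,\omega(\theta(x)).$$
The sum is a Gauss sum of a nontrivial multiplicative character. It has modulus $\sqrt\ell$ if $\xi\ne1$ and vanishes if $\xi=1$. Thus $|\det\Gamma|_V|\ge(\sqrt\ell-1)^{(\ell-1)(r-1)}$.

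The rows of $W\otimes\mathbf 1_r^\top$ span $V^\perp$ with volume $r^{\ell/2}|\det W|$. The projections onto $V$ of the unit vectors with $j\ne0$ have volume $r^{-\ell/2}$, because their Gram matrix consists of $\ell$ blocks $I_{r-1}-\frac1r\mathbf 1\mathbf 1^\top$. Since $\Gamma^\top$ commutes with this projection, $|\det M|=|\det W|\cdot|\det\Gamma|_V|$. The bound follows. ∎

**Lemma 16.** *Fix $r$. Let $M$ be an invertible $G$-partite matrix of large order $n$ with at most $r$ rows of each colour. Then, for some $m=O_r(n^{3/4}\log n)$,*
$$\chi_{G+m}(n+m)\ge e^{-O(n^{3/4})}\,|\det M|.$$

**Proof.** Put $\zeta=n^{-1/4}$ and $k=\lceil n^{3/4}\rceil$.

*Step 1: small corank modulo every prime.* A *cell* is the intersection of a column with a colour class. Independently for each cell, with probability $\zeta$, set its entries to zero, declare one uniformly chosen position in it *free*, and put an independent Bernoulli$(t)$ bit there. The resulting matrix $M'$ is partite for the same colouring.

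The columns of $M'$ are independent, so
$$\mathbb E\det M'=\det\mathbb EM'=\det\bigl((1-\zeta)M+t\,u\mathbf 1^\top\bigr)=:P(t)$$
for a fixed vector $u$. The function $P$ is affine, whence $P(0)=2P(1/3)-P(2/3)$. We can therefore fix $t\in\{1/3,2/3\}$ with $\mathbb E|\det M'|\ge(1-\zeta)^n|\det M|/3$.

Suppose $M'$ has rank at most $n-k$ modulo a given prime. Then some submatrix $I\times J$ of order at most $n-k$, possibly empty, is invertible modulo that prime and has vanishing Schur complement. The entries in $I^c\times J^c$ are then determined by the others.

Fix $I,J$ and condition on the set of free positions and on the entries outside $I^c\times J^c$. The event has conditional probability at most $(2/3)^F$, where $F$ counts the free positions in $I^c\times J^c$. The variable $F$ is a sum of independent indicators, one per cell, with mean at least $\zeta k^2/r$. Hence $\mathbb E(2/3)^F\le e^{-n^{5/4}/(3r)}$.

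There are at most $4^n$ pairs $I,J$, and always $|\det M'|\le n^{n/2}$. Outcomes with corank at least $k$ modulo some prime up to $n^{n/2}$ therefore contribute at most
$$4^nn^ne^{-n^{5/4}/(3r)}=o\bigl((1-\zeta)^n\bigr)$$
to $\mathbb E|\det M'|$. Larger primes cannot divide a nonzero $\det M'$. We may thus fix an outcome with $|\det M'|\ge(1-\zeta)^n|\det M|/6$ and corank less than $k$ modulo every prime.

*Step 2: a unimodular completion.* By Step 1, the finite abelian group $\mathbb Z^n/M'\mathbb Z^n$ is generated by $k$ elements. Take representatives in $M'[0,1)^n$ as the columns of a matrix $R$, whose entries are then integers in $[0,n]$. The matrix $(M'\ R)$ maps $\mathbb Z^{n+k}$ onto $\mathbb Z^n$, so its rows are part of a basis of $\mathbb Z^{n+k}$. By the Cauchy–Binet formula, they span a volume of at least $|\det M'|$.

We complete the basis one row at a time. Let $\Lambda$ be the projection of $\mathbb Z^{n+k}$ orthogonal to the current rows. Any lift of a primitive vector of $\Lambda$ is an admissible next row, and it multiplies the volume by the length of that vector. The lattice $\Lambda$ is generated by vectors of length at most $1$.

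If $\Lambda$ has rank at least $2$, choose a shortest nonzero vector $b_1$. Choose $b_2$ whose component orthogonal to $b_1$ is nonzero and as short as possible. Both $b_1$ and this component have length at most $1$, and $b_1,b_2$ are part of a basis of $\Lambda$. For a suitable integer $j$, the component of $b_2+jb_1$ along $b_1$ has length in $[1,2]$. We lift this vector, which is primitive and has length in $[1,3]$. If $\Lambda$ has rank $1$, we lift a generator.

By subtracting integer multiples of earlier rows, we make the Gram–Schmidt coefficients of each new row at most $1/2$ in absolute value. All Gram–Schmidt vectors have length at most $n^2$, so the new entries are bounded by $n^3$.

We obtain a unimodular matrix $Q$ of order $n+k$. Up to signs, the last column of $Q^{-1}$ lists the maximal minors of the first $n+k-1$ rows. Its length is the volume of those rows, which is at least $|\det M'|$. Some entry of $Q^{-1}$ therefore has absolute value at least $|\det M'|/\sqrt{2n}$.

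*Step 3: return to $0/1$ entries.* We rewrite the system $Qx=b$ using auxiliary equations. Each sets the sum of one new variable and some distinct earlier variables to zero. A bounded number of such equations suffices to copy, negate or double a variable, or to sum any set of variables.

By binary expansion and Horner's rule, $O(\log n)$ auxiliary equations produce a variable equal to any given integer linear form with coefficients bounded by $n^3$. Replace the left side of each of the last $k$ equations of $Qx=b$ by such a variable.

Next, for each of the last $k$ original variables $x_j$ and each $0\le i\le\log_2n$, create $r$ copies of $2^ix_j$. In the first $n$ equations, expand the coefficients from $R$ in binary, letting rows of the same colour use different copies. These $n$ rows remain $G$-partite. Give each of the other $m=O(rk\log n)$ rows its own colour.

The auxiliary equations and variables form a unit triangular block whose Schur complement is $Q$. The resulting $0/1$ matrix of order $n+m$ is therefore invertible, and its inverse contains $Q^{-1}$ as a submatrix. ∎

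**Proof of Theorem 12(c).** The upper bound follows from (b). For the lower bound, fix $\alpha\in(0,1)$ and choose $r$ so large that $(c_1/r)^{1/r}/(1+3/r)>\alpha$. Implied constants below may depend on $r$.

By the prime number theorem for arithmetic progressions, there is a prime $\ell\equiv1\pmod r$ with $\ell=(1+o(1))G/(1+3/r)$. Apply Lemma 15 and then Lemma 16. For large $G$, the number of colours is at most $(1+2/r)\ell+1+m\le G-2$. Since $m\log G=o(G)$, the order $n'=r\ell+m=O(G)$ satisfies
$$\chi_{G-2}(n')\ge(\alpha G)^{n'/2}.$$

Write $K-1=tn'+n_0$ with $1\le n_0\le n'$. By (10) and the inequality $(n_0/G)^{n_0}\ge e^{-G}$,
$$\chi_{G-2}(n_0)\ge G^{n_0/2}e^{-O(G)}.$$
Gluing the blocks by (9) and applying Lemma 14 gives
$$\kappa\ge\tfrac12(\alpha G)^{(K-1)/2}e^{-O(G)}.$$
As $G=o(K)$, this shows $\liminf\kappa^{2/K}/G\ge\alpha$. Since $\alpha<1$ was arbitrary and no estimate depends on the group proportions, the proof is complete. ∎
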